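\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SH}{\mathrm{SH}(2)}
\newcommand{\SE}{\mathrm{SE}(2)}
\newcommand{\MAX}{\mathrm{MAX}}

\title{Maxwell Strata and Non-Existence of Smooth Two-Variable Formulas for the Sub-Riemannian Distance on SH(2)}
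\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sub-Riemannian geodesics on the group $\SH$ of motions of the pseudo-Euclidean plane are expressed through Jacobi elliptic functions, which depend on two variables. We prove that the optimal synthesis has no comparable expression. On no open set is the distance from the identity, or a component of the optimal feedback, a finite superposition of $C^\infty$ functions of two variables. This remains true if one may also solve algebraic equations, differentiate, and solve linear differential equations along known vector fields. The same holds for all left-invariant Riemannian metrics on $\SH$ and for the sub-Riemannian problem on $\SE$. Near a generic point, one implicit scalar equation is enough. For the sub-Riemannian problem on $\SH$ we also study analytic two-parameter families of geodesics whose endpoints fill a piece of an algebraic surface. Their length is somewhere expressible by the same means, now with functions of one variable, if and only if the generic part of the family lies in one of the three two-dimensional Maxwell strata generated by reflections.
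\end{abstract}

\section{Introduction}

A left-invariant sub-Riemannian problem asks for the shortest horizontal curves from the identity of a Lie group to its other points \cite{ABB}. It is usually solved in two stages. Integration of the Hamiltonian system gives the exponential mapping. Inversion of this mapping on the set of optimal geodesics gives the distance and the optimal synthesis. Both stages have been carried out for the Heisenberg group \cite{ABB}, for rotationally symmetric structures on $\mathrm{SU}(2)$ and $\mathrm{SL}(2)$ \cite{BR}, and for $\SE$ \cite{MS,S}. In the rotationally symmetric cases the distance depends only on two invariants of the rotation, so a special function of two variables expresses it.

We consider the group $\SH$, which carries Thurston's geometry Sol. Butt, Sachkov and Bhatti \cite{BSB1} wrote its exponential mapping in terms of the functions $\sn,\cn,\dn,\E$ of an argument and a modulus, and described the Maxwell strata $\MAX^1,\MAX^2,\MAX^6$. They named the optimal synthesis as the final goal. In \cite{BSB2,BSB3} they found the Maxwell times and the cut locus, and obtained the synthesis as the inverse of an explicit diffeomorphism. For the standard Riemannian metric the cut locus was found by Coiculescu and Schwartz \cite{CS}; see also \cite{Tr}. One may ask whether the inverse mapping can be made as explicit as the direct one, perhaps with better coordinates or with new special functions.

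We show that it cannot, whichever $C^\infty$ functions of two variables are admitted. The distance and the optimal feedback are not finite superpositions of such functions on any open set, even if algebraic functions of any number of variables, differentiation, and linear differential equations along known vector fields are added (Theorem \ref{thm:dist}). The proof also covers all left-invariant Riemannian metrics on $\SH$ and the sub-Riemannian problem on $\SE$. Near a generic point a formula does exist once the root of a single scalar equation is allowed (Proposition \ref{prop:scalar}). We then return to the sub-Riemannian problem on $\SH$ and restrict the endpoint to an algebraic surface, where the corresponding question concerns functions of one variable. The answer is again negative, and the Maxwell strata of \cite{BSB1} are the only exceptions (Theorem \ref{thm:max}). This characterizes the strata without reference to reflections or to pairs of geodesics.

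Questions of this type go back to Hilbert's thirteenth problem; see the survey \cite{Vit}. Some smoothness has to be assumed, because every continuous function on a cube is a superposition of continuous functions of one variable and addition \cite{Kol}. The classical non-representability arguments of Hilbert and Ostrowski \cite{Ost} use functions that satisfy no algebraic differential equation. They do not apply here: the distance and all its derivatives generate a field of transcendence degree at most two over the rational functions. In the related theory of analytic complexity \cite{Bel}, differentially algebraic functions of infinite complexity were constructed by Stepanova \cite{St}. Our proof borrows two known ideas. One is to exclude first integrals over every extension of the coefficient field, as in the work of Nishioka and Umemura on the first Painlev\'e equation \cite{Ni,Um}. The other is Ax's argument with closed differential forms \cite{Ax}.

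Section 2 defines the admissible formulas, and Section 3 states the problem. In Section 4 we parametrize the endpoints of geodesics. Section 5 contains the differential algebra. The lower bound for the distance is proved in Section 6, and the characterization of the Maxwell strata in Section 7. Sections 8 and 9 list open questions and conclude.

\section{Explicit Functions}

\subsection{Formulas}

Let $U\subset\RR^n$ be open, $n\in\{2,3\}$, with coordinates $x_1,\dots,x_n$.

\begin{definition}\label{def:formula}
A \emph{formula} on $U$ is a finite list of $C^\infty$ functions $U\to\CC$. Each entry $g$ is a constant, a coordinate, or is obtained from earlier entries in one of the following ways.
\begin{itemize}
\item[(F1)] $g$ is a sum or a product of earlier entries, or a root of a polynomial whose coefficients are earlier entries and whose leading coefficient has no zeros.
\item[(F2)] $g=\Phi(g_1,\dots,g_{n-1})$, where the $g_i$ are earlier entries and $\Phi$ is any $C^\infty$ function of $n-1$ real variables or any holomorphic function of $n-1$ complex variables.
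\item[(F3)] $g$ is a partial derivative of an earlier entry.
\item[(F4)] $g$ is any solution of an equation $D^rg+g_1D^{r-1}g+\dots+g_rg=g_0$, where $D$ is a vector field without zeros, and the $g_i$ and the coefficients of $D$ are earlier entries.
\end{itemize}
A function is \emph{explicit} on $U$ if it occurs in a formula on $U$. It is \emph{nowhere explicit} if it is explicit on no nonempty open subset of its domain.
\end{definition}

For $n=3$, rule (F2) admits the Jacobi and theta functions, the elliptic integrals of the first and second kinds, their inverses in either argument, and the Maxwell times of \cite{BSB2} as functions of the modulus. Rule (F4) admits quadratures and puts no restriction on the initial data. An explicit change of coordinates with an explicit inverse does not affect the definition.

\subsection{Differential Fields}

Fix a point of $U$. Let $\Omega$ be an algebraic closure of the fraction field of the ring of complex formal power series at this point. The derivations $\partial_i=\partial/\partial x_i$ extend uniquely to $\Omega$. We identify analytic germs with their Taylor series.

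Call a subfield $\cK\subset\Omega$ \emph{admissible} if it is algebraically closed, contains $\CC(x_1,\dots,x_n)$, and is stable under all $\partial_i$. Let $D\ne0$ be a $\cK$-linear combination of the $\partial_i$. Denote by $T(\cK,D)$ the union of all finite-dimensional $D$-stable $\cK$-subspaces of $\Omega$, and by $\cK_D$ the algebraic closure in $\Omega$ of the field that it generates.

\begin{proposition}\label{prop:tower}
The set $T(\cK,D)$ is a ring and the field $\cK_D$ is admissible. The Taylor series of the entries of any formula lie in a field obtained from $\overline{\CC(x_1,\dots,x_n)}$ by finitely many extensions of the form $\cK\subset\cK_D$.
\end{proposition}

\begin{proof}
Sums and products of finite-dimensional $D$-stable spaces are again such spaces, so $T(\cK,D)$ is a ring containing $\cK$. If $W$ is such a space, so is $W+\sum_i\cK\,\partial_iW$, because $[D,\partial_i]$ is a $\cK$-linear combination of the $\partial_j$. Hence $\cK_D$ is admissible.

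Taylor expansion is a ring homomorphism that commutes with the $\partial_i$. Suppose that the series of the earlier entries lie in an admissible field $\cK$. Rules (F1) and (F3) do not lead out of $\cK$. In (F2), the $n-1$ linear equations $Dg_1=\dots=Dg_{n-1}=0$ have a solution $D\neq0$ with coefficients in $\cK$. The chain rule gives $Dg=0$, so $g\in T(\cK,D)$. In (F4), the $\cK$-span of $1,g,\dots,D^{r-1}g$ is $D$-stable, so again $g\in T(\cK,D)$.
\end{proof}

\section{Problem Statement}

\subsection{Left-Invariant Problems on SH(2)}

We use the coordinates $(x,y,z)\in\RR^3$ of \cite{BSB1} on $M=\SH$ and the left-invariant frame
\[
f_1=\cosh z\,\partial_x+\sinh z\,\partial_y,\qquad f_2=\partial_z,\qquad f_0=\sinh z\,\partial_x+\cosh z\,\partial_y .
\]
Put $h_i(\lambda)=\langle\lambda,f_i\rangle$ and
\[
H=\tfrac12\left((1-\kappa)h_1^2+h_2^2+\kappa h_0^2\right),\qquad 0\le\kappa<1 .
\]
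For $\kappa=0$ this is the Hamiltonian of the sub-Riemannian problem
\[
\dot q=u_1f_1+u_2f_2,\qquad q(0)=\mathrm{Id},\qquad \int\sqrt{u_1^2+u_2^2}\,dt\to\min .
\]
By Milnor's normal form \cite{Mil}, the values $0<\kappa<1$ give all left-invariant Riemannian metrics up to scaling and automorphisms. The automorphisms are explicit changes of coordinates. The Hamiltonian system is
\begin{equation}\label{eq:ham}
\begin{gathered}
\dot h_1=h_2h_0,\qquad \dot h_2=-h_1h_0,\qquad \dot h_0=h_1h_2,\qquad \dot z=h_2,\\
\begin{pmatrix}\dot x\\ \dot y\end{pmatrix}=\Lambda(z)\begin{pmatrix}(1-\kappa)h_1\\ \kappa h_0\end{pmatrix},\qquad
\Lambda(z)=\begin{pmatrix}\cosh z&\sinh z\\ \sinh z&\cosh z\end{pmatrix}.
\end{gathered}
\end{equation}
Let $C=T^*_{\mathrm{Id}}M\cap\{H=\frac12\}$ and $N=C\times\RR_+$. The exponential mapping $\Exp:N\to M$ sends $(\lambda,t)$ to the endpoint of the geodesic of length $t$ with initial covector $\lambda$. We write $\dist(q)$ for the distance from $\mathrm{Id}$ to $q$.

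Recall from \cite{BSB1} the functions $R_1=y\cosh\frac z2-x\sinh\frac z2$ and $R_2=x\cosh\frac z2-y\sinh\frac z2$. We work in the coordinates
\begin{equation}\label{eq:XYZ}
X=\frac{R_2}{2\cosh\frac z2}=\frac{x-yZ}{2},\qquad Y=\frac{R_1}{2\cosh\frac z2}=\frac{y-xZ}2,\qquad Z=\tanh\frac z2 .
\end{equation}
They generate the same field as the matrix entries $x,y,\cosh z,\sinh z$ of the group.

\subsection{Sub-Riemannian Problem on SE(2)}

Let $(\tilde x,\tilde y,\tilde z)$ be the position and the angle on $\SE$, and let a prime denote the derivative in the time $\tilde t$. The Hamiltonian system of \cite{MS} can be written as
\[
\tilde x'=h_1\cos\tilde z,\quad \tilde y'=h_1\sin\tilde z,\quad \tilde z'=h_2,\quad
h_1'=h_2\tilde h_0,\quad h_2'=-h_1\tilde h_0,\quad \tilde h_0'=-h_1h_2 .
\]
The substitution
\begin{equation}\label{eq:wick}
(x,y,z,t,h_0)=(i\tilde x,\,-\tilde y,\,i\tilde z,\,i\tilde t,\,-i\tilde h_0)
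\end{equation}
turns it into \eqref{eq:ham} with $\kappa=0$. Here $X/i,\,Y,\,Z/i$ are real coordinates on an open dense set. The endpoint formulas below are identities between meromorphic functions of complex parameters, so they apply to $\SE$ as well.

\subsection{Branches of the Inverse Mapping}

\begin{definition}
A \emph{branch} of dimension $n\in\{2,3\}$ is a connected $n$-dimensional real-analytic submanifold $S\subset N$ such that $\Exp|_S$ is an embedding and the field
\[
\cK_0=\CC(X,Y,Z)
\]
of functions on $S$ has transcendence degree $n$.
\end{definition}

For $n=3$ the last condition is automatic, and a branch is a local inverse of $\Exp$. For $n=2$ it says that $\Exp(S)$ lies in an algebraic surface. The geodesics of a branch need not be optimal. We regard functions on $S$ as functions of the endpoint, and apply Definition \ref{def:formula} with $n$ of the functions $X,Y,Z$ as local coordinates. The problem is to decide on which branches the length $t$ is explicit.

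\section{Parametrization of Endpoints}

\subsection{Midpoint Coordinates}

System \eqref{eq:ham} has the first integrals
\[
\omega=\sqrt{h_1^2+h_2^2},\qquad m=(h_0^2+h_2^2)/\omega^2 .
\]
Assume $\omega\ne0$ and $m\ne0,1$. Put $p=\omega t/2$ and let $v_i$ be the value of $h_i/\omega$ at the time $t/2$. Since $2H=1$,
\begin{equation}\label{eq:basic}
v_1^2+v_2^2=1,\qquad v_0^2+v_2^2=m,\qquad t^2=4p^2(1-\kappa+\kappa m).
\end{equation}
The functions $m,p,v_2$ determine a point of $N$ up to finitely many choices. For $\kappa=0$ the ranges $0<m<1$ and $m>1$ are the domains $C_1$ and $C_2$ of \cite{BSB1}. We treat them together by using the modulus $k=\sqrt m$ in both. Write
\[
s=\sn p,\qquad c=\cn p,\qquad \delta=\dn p,\qquad \E=\int_0^p\dn^2u\,du,\qquad e=\E-\kappa(1-m)p .
\]
For $\kappa=0$ the following formulas agree with those of \cite[Section 3.1]{BSB2} up to a positive factor.

\begin{proposition}\label{prop:end}
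The endpoint of a geodesic is given by
\begin{equation}\label{eq:end}
X=Av_1,\qquad Y=Bv_0,\qquad Z=sv_2,\qquad A=\frac{\delta e-msc}{1-m},\quad B=\frac{s\delta-ce}{1-m}.
\end{equation}
Moreover,
\begin{equation}\label{eq:AB}
cA+\delta B=s,\qquad \delta A+mcB=e .
\end{equation}
\end{proposition}

\begin{proof}
The vertical subsystem has the solution $(h_1,h_2,h_0)=\omega(\dn\varphi,\,k\sn\varphi,\,-k\cn\varphi)$ with $\dot\varphi=\omega$. Here $\varphi$ runs from $\tau-p$ to $\tau+p$, and we allow $\tau\in\CC$ in order to cover all signs. Let $k'=\sqrt{1-m}$ and define $\zeta$ by
\[
\cosh\zeta=\dn\varphi/k',\qquad \sinh\zeta=-k\cn\varphi/k' .
\]
Then $d\zeta/d\varphi=k\sn\varphi$, so $z=\zeta_+-\zeta_-$, where $\zeta_\pm=\zeta(\tau\pm p)$. With $\Delta=1-s^2v_2^2$, the addition formulas \cite{WW} give
\[
Z=\frac{\sinh\zeta_+-\sinh\zeta_-}{\cosh\zeta_++\cosh\zeta_-}=sv_2,\qquad
\Lambda(-\zeta_-)+\Lambda(-\zeta_+)=\frac{2}{k'\Delta}\begin{pmatrix}\delta v_1&-cv_0\\-cv_0&\delta v_1\end{pmatrix}.
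\]
By \eqref{eq:ham} and the addition formulas for $\sn$ and $\E$,
\[
\Lambda(\zeta_-)\begin{pmatrix}x\\y\end{pmatrix}
=\frac1{k'}\int_{\tau-p}^{\tau+p}\begin{pmatrix}\dn^2\varphi-\kappa(1-m)\\-k\cn\varphi\dn\varphi\end{pmatrix}d\varphi
=\frac2{k'}\begin{pmatrix}e-v_2^2sc\delta/\Delta\\ sv_0v_1/\Delta\end{pmatrix}.
\]
Multiply this equality by $\Lambda(-\zeta_-)+\Lambda(-\zeta_+)$. The left side becomes $4\cosh^2\frac z2\,(X,Y)^T=\frac4\Delta(X,Y)^T$. On the right side use $v_2^2\delta^2+v_0^2=m\Delta$ and $v_2^2c^2+v_1^2=\Delta$. This gives \eqref{eq:end}. Equalities \eqref{eq:AB} follow from $\delta^2-mc^2=1-m$.
\end{proof}

\subsection{Dependence on the Modulus}

\begin{lemma}\label{lem:indep}
For fixed $m\neq0,1$ the functions $s,p,e$ of $p$ are algebraically independent over $\CC$. Consequently, so are the functions $m,s,p,e$ of $(m,p)$.
\end{lemma}

\begin{proof}
The shifts of $p$ by the two basic periods of $\sn$ preserve $s$. They translate $(p,\E)$ by two constant vectors, which are linearly independent over $\CC$ by Legendre's relation \cite{WW}. The group generated by these vectors is Zariski dense in $\CC^2$. So a polynomial relation between $s,p,\E$ vanishes identically in $(p,\E)$ for every value of $s$.
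\end{proof}

The classical formulas for the derivatives of the incomplete elliptic integrals in the modulus \cite[\S19.4]{DLMF} read
\begin{equation}\label{eq:leg}
\begin{aligned}
dp&=\frac{c\,ds-s\,dc}{\delta}+\left(\frac{\E-(1-m)p}{2m(1-m)}-\frac{sc}{2(1-m)\delta}\right)dm,\\
d\E&=\delta\,(c\,ds-s\,dc)+\frac{\E-p}{2m}\,dm .
\end{aligned}
\end{equation}
Substituting $\E=e+\kappa(1-m)p$, we obtain for $c\delta\ne0$
\begin{equation}\label{eq:rel}
dp=\frac{ds}{c\delta}+(ap+a_0)\,dm,\qquad de=\gamma\,\frac{ds}{c\delta}+(bp+b_0)\,dm,
\end{equation}
where
\[
\begin{gathered}
a=\frac{\kappa-1}{2m},\qquad b=\frac{\kappa^2m-(1-\kappa)^2}{2m},\qquad \gamma=1-\kappa(1-m)-ms^2,\\
a_0=\frac{e}{2m(1-m)}-\frac{sc}{2(1-m)\delta},\qquad b_0=\frac e{2m}-\kappa(1-m)a_0 .
\end{gathered}
\]
Note that $b$ is a nonzero rational function of $m$ for every $\kappa$.

\section{First Integrals}

This section is purely algebraic. Let $\cK\supset\CC$ be an algebraically closed field with a derivation $D$ that vanishes on $\CC$. Its field of constants $\cC$ is algebraically closed. Let $m,p$ be algebraically independent over $\cK$, and put
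\[
\cM=\overline{\cK(m)},\qquad \cL=\cM(p).
\]
Define two derivations of $\cM$ by
\[
\partial|_\cK=0,\quad \partial m=1;\qquad\qquad D_0|_\cK=D,\quad D_0m=0 .
\]
They commute. The kernel of $\partial$ is $\cK$, and the kernel of $D_0$ is $\cM_0=\overline{\cC(m)}$.

\subsection{Elliptic Integrals with a Generic Modulus}

The field $\cK$ is arbitrary and may contain many elliptic integrals. The next lemma says that an integral with the transcendental modulus $m$ still cannot lie in $\cM$.

\begin{lemma}\label{lem:ax}
Let $s,\eta,\rho\in\cM$ and $\xi_0,\xi_1\in\cM_0$ satisfy
\[
\eta^2=(1-s^2)(1-ms^2),\qquad D_0s\ne0,\qquad D_0\rho=(\xi_0+\xi_1s^2)\frac{D_0s}\eta .
\]
Then $\xi_0=\xi_1=0$.
\end{lemma}

\begin{proof}
Suppose that $(\xi_0,\xi_1)\neq0$. The five elements are algebraic over $\cK_1(m)$ for some algebraically closed field $\CC\subset\cK_1\subset\cK$ of finite transcendence degree $r$ over $\CC$. They generate a finite extension $\cM'$ of $\cK(m)$.

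We first specialize the modulus. For all but finitely many $\mu\in\CC$, the field $\cM'$ embeds over $\cK(m)$ in $\cK((m-\mu))$. The derivation $D_0$ acts on these series by applying $D$ to the coefficients, since this is true on $\cK(m)$ and $\cM'$ is algebraic over $\cK(m)$. After excluding finitely many further $\mu$, the five elements are regular at $m=\mu$, and $\eta$, $D_0s$ and the pair $(\xi_0,\xi_1)$ have nonzero values there. The values of the five elements are algebraic over $\cK_1$, so they lie in $\cK_1$.

Isogeny classes are countable. Hence we can choose such values $\mu_1,\dots,\mu_{r+1}\ne0,1$ for which the elliptic curves $\cE_j:\eta^2=(1-s^2)(1-\mu_js^2)$ are pairwise non-isogenous. We obtain $s_j,\eta_j,\rho_j\in\cK_1$ and nonzero pairs $(\xi_{0j},\xi_{1j})\in\cC^2$ such that $Ds_j\ne0$ and the forms
\[
\vartheta_j=d\rho_j-\varpi_j\in\Omega^1_{\cK/\cC},\qquad \varpi_j=(\xi_{0j}+\xi_{1j}s_j^2)\frac{ds_j}{\eta_j},
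\]
vanish on $D$.

We now argue as in \cite{Ax}. The forms $\vartheta_j$ are closed, so their Lie derivatives along $D$ vanish. They lie in the $\cK$-span of $d\cK_1$, which has dimension at most $r$. Take a shortest nontrivial relation $\sum l_j\vartheta_j=0$, with one coefficient equal to $1$. Its Lie derivative $\sum(Dl_j)\vartheta_j=0$ is shorter, so all $l_j$ lie in $\cC$. Thus
\begin{equation}\label{eq:exact}
\sum l_j\varpi_j=d\Big(\sum l_j\rho_j\Big).
\end{equation}

Let $V$ be a smooth projective variety over $\cC$ whose function field is generated by all $s_j,\eta_j,\rho_j$. Since $s_j\notin\cC$, the pair $(s_j,\eta_j)$ defines a surjective morphism $V\to\cE_j$. The image of the Albanese variety of $V$ in $\prod\cE_j$ maps onto each factor. The factors are pairwise non-isogenous, so this image is the whole product. Therefore the pull-back $\bigoplus H^1_{\mathrm{dR}}(\cE_j)\to H^1_{\mathrm{dR}}(V)$ is injective. So is the restriction from $H^1_{\mathrm{dR}}(V)$ to any dense Zariski open subset. The differentials $ds/\eta$ and $s^2ds/\eta$ have no residues, and their classes form a basis of $H^1_{\mathrm{dR}}(\cE_j)$. Thus each $\varpi_j$ is the pull-back of a nonzero class, and \eqref{eq:exact} is impossible.
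\end{proof}

\subsection{Absence of New Constants}

Let $s,c,\delta,e\in\cM$ satisfy $c^2=1-s^2$, $\delta^2=1-ms^2$ and $c\delta\ne0$. Suppose that $D$ is extended to a field containing $\cL$, and that \eqref{eq:rel} holds with $D$ in place of $d$. For $f\in\cM$ we have $Df=D_0f+\partial f\,Dm$. Put
\[
\theta=\frac{D_0s}{c\delta},\qquad a_1=a_0+\frac{\partial s}{c\delta},\qquad b_1=b_0+\gamma\frac{\partial s}{c\delta}-\partial e .
\]
These elements lie in $\cM$. Since $b\ne0$ and $p\notin\cM$, we have $bp+b_1\ne0$, and \eqref{eq:rel} becomes
\begin{equation}\label{eq:sys}
Dm=\frac{D_0e-\gamma\theta}{bp+b_1},\qquad Dp=\theta+(ap+a_1)\,Dm .
\end{equation}
In particular, $\cL$ is stable under $D$.

\begin{proposition}\label{prop:const}
Assume one of the following conditions:
\begin{itemize}
\item[(i)] $D_0s\ne0$;
\item[(ii)] $D_0s=0$ and $e=\rho_1\chi+\rho_0$, where $\rho_0,\rho_1\in\cM_0$, $\rho_1\ne0$, $\chi\in\cK$ and $D\chi\ne0$.
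\end{itemize}
Then every $\Psi\in\cL$ with $D\Psi=0$ belongs to $\cC$.
\end{proposition}

\begin{proof}
Let $\Psi\ne0$. Expand it at $p=\infty$:
\[
\Psi=r_0p^l+r_1p^{l-1}+\cdots,\qquad r_j\in\cM,\quad r_0\ne0 .
\]
With $\psi=(D_0e-\gamma\theta)/b$, system \eqref{eq:sys} gives $Dm=\psi p^{-1}+O(p^{-2})$ and $Dp=\theta+a\psi+O(p^{-1})$.

\textbf{Case 1: condition (i).} The coefficients of $p^l$ and $p^{l-1}$ in $D\Psi=0$ are
\[
D_0r_0=0,\qquad D_0r_1+\psi\,\partial r_0+lr_0(\theta+a\psi)=0 .
\]
So $r_0$ and $\xi=(\partial r_0+lar_0)/b$ lie in $\cM_0$, and the second equation reads
\[
D_0(r_1+\xi e)=(\xi\gamma-lr_0)\frac{D_0s}{c\delta}.
\]
Apply Lemma \ref{lem:ax} with $\eta=c\delta$. The coefficient of $s^2$ gives $\xi=0$, and then the other coefficient gives $l=0$. Hence $\partial r_0=0$ and $r_0\in\cK\cap\cM_0=\cC$. The element $\Psi-r_0$ is also annihilated by $D$. If it were nonzero, it would have $l<0$, which we have just excluded.

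\textbf{Case 2: condition (ii).} Dividing $D$ by $D\chi$, we may assume $D\chi=1$. Then $\chi$ is transcendental over $\cM_0$. The ring $\cM_0[\chi]$ is stable under $\partial$, and $D_0=d/d\chi$ maps it onto itself. Since $s,c,\delta\in\cM_0$, this ring contains $a_1$, $b_1$, and all coefficients of the expansions of $Dm$ and $Dp$ at $p=\infty$. The coefficient of $p^{l-j}$ in $D\Psi=0$ expresses $D_0r_j$ as an $\cM_0[\chi]$-linear combination of the $r_i$ and $\partial r_i$ with $i<j$. By induction, all $r_j$ lie in $\cM_0[\chi]$. A rational function is defined over any field containing its Laurent coefficients. Therefore
\[
\Psi\in\cM_0(\chi,p)=\cM_0(\E,p),\qquad \E=e+\kappa(1-m)p,
\]
and $\E,p$ are algebraically independent over $\cM_0$.

By \eqref{eq:sys}, $Dm\ne0$. The derivation $D/Dm$ acts on $\cM_0$ as $\partial$. By \eqref{eq:leg}, it acts on $(p,\E)$ by an inhomogeneous linear system over $\cM_0$ with the homogeneous part
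\begin{equation}\label{eq:hom}
\frac{dp}{dm}=\frac{\E-(1-m)p}{2m(1-m)},\qquad \frac{d\E}{dm}=\frac{\E-p}{2m}.
\end{equation}
Write $\Psi$ as a quotient of polynomials in $(p,\E)$. The quotient $\Psi_*$ of their homogeneous parts of highest degree is a first integral of \eqref{eq:hom}.

System \eqref{eq:hom} is Legendre's system for the complete elliptic integrals. It has trace zero and its monodromy is Zariski dense in $\mathrm{SL}_2$, so its differential Galois group is $\mathrm{SL}_2$. This group is connected, so over $\cM_0$ it is $\mathrm{SL}_2(\cC)$ \cite{vdPS}. A rational first integral with coefficients in $\cM_0$ gives a Galois-invariant rational function on the solution space $\cC^2$. Since $\mathrm{SL}_2$ has a dense orbit there, $\Psi_*\in\cC$. In particular, every nonzero first integral has degree zero in $(p,\E)$. Applying this to $\Psi-\Psi_*$, we get $\Psi=\Psi_*$.
\end{proof}

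\section{Lower Bound for the Distance}

\subsection{Elimination of the Midpoint Covector}

\begin{proposition}\label{prop:elim}
Let $S$ be a branch on which $dm\wedge dp\not\equiv0$, and consider germs at a generic point of $S$.
\begin{itemize}
\item[(1)] The functions $s,c,\delta,e$ are algebraic over $\cK_0(m)$.
\item[(2)] Let $\cK$ be an admissible field over which $m$ is transcendental, and let $D\ne0$ be a vector field with coefficients in $\cK$. Then condition (i) or (ii) of Proposition \ref{prop:const} holds.
\item[(3)] The functions $m,p$ are algebraically independent over $\cK_0$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:indep}, none of $s,c,\delta,A,B$ vanishes identically on $S$. In (2), the field $\cK$ contains $\cK_0$, and at least one of $DX,DY,DZ$ is nonzero. We prove (1) and (2) in three cases.

\textbf{Case 1: $v_0v_1\not\equiv0$.} Then $XY\not\equiv0$. Put $\alpha=c/(sv_1)$, $\beta=\delta/(sv_0)$ and $w=X\alpha$. From \eqref{eq:basic}--\eqref{eq:AB},
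\begin{equation}\label{eq:line}
X\alpha+Y\beta=1,\qquad \alpha^2=\frac{1-s^2}{s^2-Z^2},\qquad \beta^2=\frac{1-ms^2}{ms^2-Z^2}.
\end{equation}
Also $A=sw/c$ and $B=s(1-w)/\delta$. With $Q(u)=(1+Z^2u^2)/(1+u^2)$ we obtain
\begin{equation}\label{eq:w}
s^2=Q\Big(\frac wX\Big),\qquad ms^2=Q\Big(\frac{1-w}Y\Big),\qquad e=\frac{s\,\big((1-m)w+mc^2\big)}{c\delta}.
\end{equation}
Thus $m$ is a rational function of $w$ over $\cK_0$. This rational function is not constant. Otherwise $Q(w/X)$ would be invariant under both $w\mapsto-w$ and $w\mapsto2-w$, hence constant, whereas $Z^2\ne1$. So $w$ is algebraic over $\cK_0(m)$, and (1) follows from \eqref{eq:w}.

Suppose that $D_0s=0$ and put $\nu=Z\,DZ/(1-Z^2)$. The last two equalities in \eqref{eq:line} give $D_0\alpha=\nu\alpha(1+\alpha^2)$ and $D_0\beta=\nu\beta(1+\beta^2)$. Applying $D_0$ to the first equality, we get
\[
w\frac{DX}X+(1-w)\frac{DY}Y+\nu\left(1+\frac{w^3}{X^2}+\frac{(1-w)^3}{Y^2}\right)=0 .
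\]
Since $m\in\cK(w)$, the element $w$ is transcendental over $\cK$. So all coefficients of this polynomial in $w$ vanish. The coefficient of $w^2$ is $3\nu/Y^2$. Hence $\nu=0$, and then $DX=DY=DZ=0$. This contradiction proves (i).

\textbf{Case 2: $v_0\equiv0$.} Here $Y=0$, $v_2^2=m$ and $v_1^2=1-m$. Formulas \eqref{eq:end} give
\[
s^2=Z^2/m,\qquad e=(v_1X+msc)/\delta ,
\]
which proves (1). If $DZ\ne0$, then (i) holds. If $DZ=0$, then $s,c,\delta,v_1\in\cM_0$ and $DX\ne0$, so (ii) holds with $\chi=X$.

\textbf{Case 3: $v_1\equiv0$.} Here $X=0$, $v_2^2=1$, $v_0^2=m-1$, and
\[
s^2=Z^2,\qquad e=(v_0Y+s\delta)/c .
\]
We conclude as in Case 2, with $\chi=Y$.

It remains to prove (3). By (1), the algebraic closure of $\cK_0(m,p)$ contains the four algebraically independent functions $m,s,p,e$. If $n=3$, it also contains $Z=sv_2$, which is functionally independent of $m$ and $p$. In both dimensions its transcendence degree is at least $n+2$, while that of $\cK_0$ is $n$.
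\end{proof}

\subsection{Independence over Explicit Functions}

\begin{proposition}\label{prop:main}
Let $S$ be a branch on which $dm\wedge dp\not\equiv0$. At a generic point of $S$, the functions $m$ and $p$ are algebraically independent over the field generated by the Taylor series of the entries of any formula. In particular, $m$ and $t$ are nowhere explicit on $S$.
\end{proposition}

\begin{proof}
By Propositions \ref{prop:tower} and \ref{prop:elim}(3), it suffices to show that independence of $m,p$ over an admissible field $\cK$ implies their independence over $\cK_D$. Form the fields $\cM$ and $\cL$ of Section 5 inside $\Omega$. By \eqref{eq:rel} and Proposition \ref{prop:elim}, the field $\cL$ is $D$-stable and the hypotheses of Proposition \ref{prop:const} hold.

Suppose that $m,p$ are dependent over $\cK_D$. Then they satisfy a nonzero polynomial with coefficients in the ring $T(\cK,D)$. These coefficients lie in one finite-dimensional $D$-stable space. Write a $\cK$-basis of this space as a column $g$ of height $r$, so that $Dg=Pg$ for a matrix $P$ over $\cK$. The space of rows
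\[
W=\{\ell\in\cL^r\mid \ell g=0\}
\]
is nonzero and is stable under $\ell\mapsto D\ell+\ell P$. Also $W\cap\cK^r=0$.

Adjoin to $\cL$ an $r\times r$ matrix $\Xi$ of new indeterminates and put $D\Xi=P\Xi$. In an algebraic closure of $\cL(\Xi)$ consider the fields
\[
\tilde\cK=\overline{\cK(\Xi)},\qquad \tilde\cL=\overline{\tilde\cK(m)}\,(p).
\]
The entries of $\Xi$ are algebraically independent over $\cL$. Hence $m,p$ are independent over $\tilde\cK$, and $\cL\cap\tilde\cK=\cK$. The derivation $D_0$ for $\tilde\cK$ extends the one for $\cK$, so condition (i) or (ii) still holds. By Proposition \ref{prop:const}, all constants of $\tilde\cL$ lie in $\tilde\cK$.

Let $\tilde W$ be the $\tilde\cL$-span of $W$. Since $D(\ell\Xi)=(D\ell+\ell P)\Xi$, the space $\tilde W\Xi$ is stable under $D$. The derivative of a vector of its reduced echelon basis has zeros in all pivot positions, so it vanishes. This basis therefore has entries in $\tilde\cK$. Multiplying by $\Xi^{-1}$, we see that $\tilde W$ is spanned by rows over $\tilde\cK$. It is also spanned by rows over $\cL$. So its reduced echelon basis, which is also that of $W$, has entries in $\cL\cap\tilde\cK=\cK$. This contradicts $W\cap\cK^r=0$.

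The last assertion follows from the expression for $t^2$ in \eqref{eq:basic}.
\end{proof}

\subsection{Distance and Optimal Synthesis}

By the optimal feedback we mean the terminal value of the optimal control, as a function of the endpoint. Like the initial covector of the minimizer, it is considered on the open dense set where the distance is smooth.

\begin{theorem}\label{thm:dist}
Consider the sub-Riemannian problem on $\SH$, any left-invariant Riemannian metric on $\SH$, or the sub-Riemannian problem on $\SE$. The following functions are nowhere explicit:
\begin{itemize}
\item[(1)] the distance from the identity;
\item[(2)] each component of the optimal feedback;
\item[(3)] each component of the initial covector of the minimizer.
\end{itemize}
In particular, none of them is a finite superposition of $C^\infty$ functions of two variables on any nonempty open set.
\end{theorem}

\begin{proof}
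On a complete Riemannian or sub-Riemannian manifold there is an open dense set of points reached from a given point by a unique minimizer, which is a regular point of $\Exp$ and depends smoothly on the endpoint \cite{Ag}, \cite[Chapter 11]{ABB}. On this set the differential of $\dist$ is the terminal covector $\lambda_t$. In our problems $\Exp$ is analytic. So every nonempty open set contains the image of a three-dimensional branch on which the length equals $\dist$. On such a branch $dm\wedge dp\not\equiv0$, and (1) follows from Proposition \ref{prop:main}. For $\SE$ we use \eqref{eq:wick}, so that $t=i\dist$.

The components of the feedback are the derivatives of $\dist$ along the left-invariant orthonormal frame. The components of the initial covector are its derivatives along right-invariant fields, because the Hamiltonians of these fields are first integrals. All these fields have explicit coefficients and no zeros. If one of these derivatives were explicit on an open set, then $\dist$ would be explicit there by (F4).
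\end{proof}

\subsection{Sharpness of the Bound}

Let $\mathbf F(s,m)=\int_0^s ds/(c\delta)$ and $\mathbf E(s,m)=\int_0^s\delta\,ds/c$ be the incomplete elliptic integrals. We take their local determinations for which $\mathbf F=p$ and $\mathbf E=\E$ on the branch under consideration.

\begin{proposition}\label{prop:scalar}
Near a generic point of a three-dimensional branch, $w$ is a simple root of the equation
\begin{equation}\label{eq:scalar}
\mathbf E(s,m)-\kappa(1-m)\mathbf F(s,m)=\frac{s\,\big((1-m)w+mc^2\big)}{c\delta},
\end{equation}
where $m,s,c,\delta$ are the algebraic functions of $(w,X,Y,Z)$ defined by \eqref{eq:w}. The length and the initial and terminal covectors are algebraic functions of $w,X,Y,Z$ and $\mathbf F(s,m)$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:scalar} is the last equality in \eqref{eq:w}. By \eqref{eq:rel}, the derivative in $w$ of the difference of its two sides equals $(bp+b_1)\,\partial m/\partial w$ at the root. Neither factor vanishes identically, by Proposition \ref{prop:elim} and its proof. Formulas \eqref{eq:basic} and \eqref{eq:end} give $t$ and the $v_i$. The addition formulas then give the covectors at both ends.
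\end{proof}

Both sides of \eqref{eq:scalar} are superpositions of functions of two variables. So near a generic point exactly one implicit scalar equation has to be added to (F1)--(F4) in order to express the synthesis.

\section{Characterization of the Maxwell Strata}

In this section we consider the sub-Riemannian problem on $\SH$. Thus $\kappa=0$, $e=\E$ and $t=2p$. Branches are two-dimensional, so (F2) admits functions of one variable.

\subsection{Maxwell Strata in Midpoint Coordinates}

The stratum $\MAX^i$ consists of the geodesics that differ from their image under the reflection $\varepsilon^i$ but share their endpoint with it. By \cite[Propositions 6.1, 7.1]{BSB1}, the reflections $\varepsilon^1,\varepsilon^2,\varepsilon^6$ change the signs of $v_0,v_2,v_1$ respectively, and their fixed sets in $M$ are $\{Y=0\}$, $\{Z=0\}$, $\{X=0\}$. So for $m\ne0,1$ formulas \eqref{eq:end} give
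\begin{equation}\label{eq:max}
\MAX^1=\{B=0,\ v_0\ne0\},\quad \MAX^2=\{s=0,\ v_2\ne0\},\quad \MAX^6=\{A=0,\ v_1\neq0\}.
\end{equation}
By \cite[Theorem 3.1]{BSB2}, these sets are nonempty surfaces, and on each component $t$ is a non-constant function of $m$. By \eqref{eq:end}, $\Exp$ is non-constant along the curves $m=\mathrm{const}$ in them. Since $dt=\lambda_t\circ d\Exp$, it has rank two at their generic points. Thus an open dense part of each stratum is covered by branches.

\subsection{Branches on Which Modulus and Length Are Dependent}

\begin{lemma}\label{lem:arc}
On any analytic arc $\Gamma$ in the domain $\{m\ne0,1,\ p>0\}$, the field $\CC(m,s,e)$ has transcendence degree at least two.
\end{lemma}

\begin{proof}
If $m$ is constant on $\Gamma$, apply Lemma \ref{lem:indep}. Otherwise suppose that $s$ and $e$ are algebraic functions of $m$. Then so is $p$, by the second equality in \eqref{eq:leg}. We exclude this by a standard divisibility argument.

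Let $\mathcal B$ be a smooth affine complex curve on which $m,p,s,c,\delta$ are regular and $m\ne0,1$. Let $\cE$ be the elliptic curve $\eta^2=(1-s^2)(1-ms^2)$ over $\CC(\mathcal B)$, with origin $(0,1)$. For rational $r$, the pair $(\sn rp,\ \cn rp\,\dn rp)$ is a holomorphic section of $\cE$ over $\mathcal B$. For $r=1$ it is the algebraic section $(s,c\delta)$, by analytic continuation. For every $r$ it has an algebraic nonzero multiple, so it is algebraic itself. We obtain a homomorphism $\mathbb Q\to\cE(\CC(\mathcal B))$. The $j$-invariant of $\cE$ is non-constant, so the target group is finitely generated by the Lang--N\'eron theorem \cite{LN}. Hence the homomorphism is trivial. Thus $rp$ is a period for every rational $r$, which contradicts $p>0$.
\end{proof}

\begin{proposition}\label{prop:dep}
Let $S$ be a two-dimensional branch on which $dm\wedge dp\equiv0$. Then an open dense subset of $S$ lies in one of $\MAX^1$, $\MAX^2$, $\MAX^6$.
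\end{proposition}

\begin{proof}
The set $\{m=0\}\subset N$ is one-dimensional, so $m\not\equiv0$.

Suppose that $m\equiv1$. Then $v_0=\pm v_1$, and $p,v_2$ are coordinates near a generic point of $S$. By the parametrization of the critical geodesics \cite[Theorem 5.3]{BSB1}, $Z=v_2\tanh p$, and the functions $X\pm Y$ are $v_1\sinh p$ and $v_1p/\cosh p$ in some order. The functions $v_2\tanh p$ and $v_1\sinh p$ are independent algebraic functions of $(\exp p,v_2)$. So $\exp p$, $v_2$, and then $p$ are algebraic over $\cK_0$. This is impossible in transcendence degree two.

Thus $m\ne0,1$ on an open dense subset of $S$. Near a generic point, $(m,p)$ runs over an analytic arc $\Gamma$, and $v_2$ is an independent coordinate. In particular $v_0v_1v_2\not\equiv0$. The functions $s$, $(1-m)A$ and $(1-m)B$ are analytic on $N$. If one of them vanishes on $\Gamma$, it vanishes on $S$, and the claim follows from \eqref{eq:max}. We assume $sAB\not\equiv0$ on $\Gamma$ and derive a contradiction.

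Let $\Sigma\subset\CC^3$ be the Zariski closure of the image of $S$ under $(X^2,Y^2,Z^2)$. It is an irreducible surface. By \eqref{eq:end} with $\sigma=v_2^2$, for each point of $\Gamma$ it contains the line
\[
\sigma\mapsto\big(A^2(1-\sigma),\ B^2(m-\sigma),\ s^2\sigma\big).
\]
The intersections of this line with the coordinate planes determine $s^2$, $ms^2$, $A^2$ and $mB^2$ rationally. By \eqref{eq:AB}, the line then determines $m,s,e$ algebraically. By Lemma \ref{lem:arc}, the Zariski closure of our family of lines has dimension at least two. An irreducible surface with a two-dimensional family of lines is a plane. So $l_1X^2+l_2Y^2+l_3Z^2=l_4$ on $S$, with constants $(l_1,l_2,l_3)\neq0$. Comparing coefficients in $\sigma$ gives, on $\Gamma$,
\begin{equation}\label{eq:plane}
l_1A^2+l_2mB^2=l_4,\qquad l_1A^2+l_2B^2=l_3s^2 .
\end{equation}
Note that $m$ and $s$ cannot both be constant on $\Gamma$, since $p$ would then be constant too.

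\textbf{Case 1: $l_1=0$.} Then $l_2l_3\ne0$, and $B/s$ and $ms^2$ are constant. It follows that $c\not\equiv0$. By \eqref{eq:AB}, the functions $s,B,A,e$ are algebraic over $\CC(m)$. This contradicts Lemma \ref{lem:arc}.

\textbf{Case 2: $l_2=0$.} Then $l_1l_3\ne0$, and $A$ and $s$ are constant. It follows that $\delta\not\equiv0$, and \eqref{eq:AB} gives the same contradiction.

\textbf{Case 3: $l_1l_2\ne0$.} Put $\sigma_1=s^2$ and $\sigma_2=ms^2$. From \eqref{eq:plane},
\[
l_1(1-m)A^2=l_4-l_3\sigma_2,\qquad l_2(1-m)B^2=l_3\sigma_1-l_4 .
\]
So $m,s,A,B,e$ are algebraic over $\CC(\sigma_1,\sigma_2)$. By Lemma \ref{lem:arc}, $\sigma_1$ and $\sigma_2$ are algebraically independent. Multiplying $cA+\delta B=s$ by $\sqrt{1-m}$, we get
\[
\sqrt{(1-\sigma_1)(l_4-l_3\sigma_2)/l_1}+\sqrt{(1-\sigma_2)(l_3\sigma_1-l_4)/l_2}=\sqrt{\sigma_1-\sigma_2}.
\]
The left side lies in an extension of $\CC(\sigma_1,\sigma_2)$ that is unramified along $\sigma_1=\sigma_2$. The right side is ramified there, a contradiction.
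\end{proof}

\subsection{Complete Description of Explicit Branches}

Define the following rational functions of $X,Y,Z$:
\[
I_1=R_2^2+4\cosh^2\tfrac z2,\qquad I_2=x^2-y^2,\qquad I_6=R_1^2+4\cosh^2\tfrac z2 .
\]
The role of $I_2$ is known: in the Riemannian case it is, up to normalization, the holonomy invariant of \cite{CS,Tr}.

\begin{theorem}\label{thm:max}
Let $S$ be a two-dimensional branch in the sub-Riemannian problem on $\SH$.
\begin{itemize}
\item[(1)] Suppose that an open dense subset of $S$ lies in $\MAX^i$ for some $i\in\{1,2,6\}$. Then near a generic point of $S$ the length is an analytic function of $I_i$ alone, and so is explicit.
\item[(2)] In every other case the length is nowhere explicit on $S$.
\end{itemize}
\end{theorem}

\begin{proof}
(2) By Proposition \ref{prop:dep}, $dm\wedge dp\not\equiv0$. Apply Proposition \ref{prop:main}.

(1) As in the proof of Proposition \ref{prop:dep}, $m\ne0,1$ at generic points of $S$. By \eqref{eq:max}, a nonzero analytic function of $(m,p)$ vanishes on $S$, so $dm\wedge dp\equiv0$. Next, $I_i$ is a function of $(m,p)$ on $\MAX^i$:
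\begin{itemize}
\item If $B=0$, then $cA=s$, so $c^2X^2=s^2-Z^2$. Hence $I_1=4(1+X^2)/(1-Z^2)=4/c^2$.
\item If $s=0$, then $Z=0$ and $A^2=B^2=e^2/(1-m)^2$. Hence $I_2=4(X^2-Y^2)=4e^2/(1-m)$.
\item If $A=0$, then $\delta B=s$, so $\delta^2Y^2=ms^2-Z^2$. Hence $I_6=4(1+Y^2)/(1-Z^2)=4/\delta^2$.
\end{itemize}
Therefore $dI_i\wedge dp\equiv0$. The set $\Exp(S)$ is open in the corresponding coordinate plane, on which $I_i$ is not constant. Near any point with $dI_i\ne0$, the length $t=2p$ is an analytic function of $I_i$.
\end{proof}

The plane $z=0$ shows that the condition concerns the geodesics and not only the surface. This plane contains the cut locus \cite{BSB3}. Near a generic cut point the minimizers lie in $\MAX^2$, and the distance on the plane is a function of $x^2-y^2$. Over the same plane there are also branches with $v_2\equiv0$, whose geodesics are fixed by $\varepsilon^2$. On these the length is nowhere explicit.

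\section{Future Work}

A natural next question is whether, among the three-dimensional left-invariant structures classified in \cite{AB}, only the rotationally symmetric ones have an explicit distance. On $\mathrm{SU}(2)$ and $\mathrm{SL}(2)$ this calls for a version of Lemma \ref{lem:ax} with integrals of the third kind. Our proofs use full Taylor series, so they do not treat superpositions of finite smoothness. They also give no estimate of the error with which a formula of a given size can approximate the distance.

\section{Conclusion}

The exponential mapping on $\SH$ is built from functions of two variables. We have shown that the distance and the optimal synthesis cannot be built from $C^\infty$ functions of two variables, even with the further operations of Definition \ref{def:formula}. The same is true for the left-invariant Riemannian metrics on $\SH$ and for the sub-Riemannian problem on $\SE$. Near a generic point the inversion of the exponential mapping reduces to the scalar equation \eqref{eq:scalar}, which these operations cannot solve. In the sub-Riemannian problem on $\SH$, the branches over algebraic surfaces that admit a one-variable formula for the length are exactly those lying generically in the Maxwell strata $\MAX^1$, $\MAX^2$, $\MAX^6$.

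\end{document}
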